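# The Uncertainty Left by Contingency Tables and the Geometric Rank of Even Power Sums

Claude

*Autonomous unpublished manuscript*

**Abstract**

Reconstruction attacks show that accurate marginal (contingency) tables expose databases drawn from well-chosen distributions. We ask whether any distribution escapes: how many databases can have the same tables?

Consider databases with $n$ rows and $d$ binary attributes, and the release of all $k$-attribute tables for a constant $k$. Our main contributions are:

- For even $k$, at most $\exp(\widetilde O(n^{k/(k-1)}))$ databases have the same tables, however large $d$ is. So under every prior, the tables leave only $\widetilde O(n^{1/(k-1)})$ bits per row undetermined. Combined with the trivial bound of $d$ bits per row, this is tight up to logarithmic factors for all $n$ and $d$. To this precision, an odd order $k$ behaves like order $k-1$.
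- For even $k$ and $n=o(d^{k-1})$, tables with distortion $o(\sqrt n)$ leave only $o(nd)$ bits undetermined, again under every prior. For odd $k$ there is an intermediate range of $n$ in which the largest fraction of bits that can stay hidden tends to exactly $1/2$.
- The first result rests on a geometric bound. For even $k$, the form $\sum_i x_i^k$ has geometric rank $\widetilde\Omega(m^2/n)$ on every $m$-dimensional subspace of $\mathbb R^n$.

## 1 Introduction

Dinur and Nissim [8] showed that many answers with error $o(\sqrt n)$ allow an adversary to reconstruct a database of $n$ bits. Kasiviswanathan, Rudelson, Smith and Ullman [14] extended this to marginal tables. They observed that, once the other columns are known, the tables are linear equations in the remaining column. The coefficients are entry-wise products of the known columns, and for independent random entries this system is well conditioned.

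Such a theorem exhibits one distribution of databases that accurate tables expose. Real attributes are correlated, and so are real individuals. A curator could therefore hope that her own data come from a distribution for which the equations are highly redundant. The tables would then be consistent with an enormous number of databases.

In this paper we determine how far this hope can go. We study the largest number of databases consistent with a single release. Its logarithm bounds the uncertainty that the release leaves under any prior, and some prior attains the bound.

### 1.1 Our Contributions

Let $U_k(n,d,\sigma)$ be this logarithm, in bits, for releases with root mean squared distortion $\sigma$ per entry. Let $\kappa=2\lfloor k/2\rfloor$. A tilde over an asymptotic symbol hides powers of $\log n$.

**(1) Exact Tables.** We prove that
$$U_k(n,d,0)=\widetilde\Theta\big(n\cdot\min\{d,\;n^{1/(\kappa-1)}\}\big).$$
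For example, 4-attribute tables leave at most $\widetilde O(n^{1/3})$ bits per individual undetermined, however long the records are. In the worst case, 5-attribute tables leave essentially as many.

**(2) Noisy Tables.** By a separate spectral argument, we find the limiting fraction of hidden bits for every distortion $\sigma=o(\sqrt n)$, outside logarithmic windows in $n$. Table 1 lists the values.

| Order | Number of rows | Limit of $U_k(n,d,\sigma)/nd$ |
|---|---|---|
| $k$ even | $n\ll d^{k-1}$ | $0$ |
| $k$ odd | $n\ll d^{k-2}$ | $0$ |
| $k$ odd | $d^{k-2}\log d\ll n\ll d^{k-1}$ | $1/2$ |
| any $k$ | $n\gg d^{k-1}\log d$ | $1$ |

Table 1: *The largest fraction of a database that its $k$-attribute tables can hide, for constant $k\ge2$, $n,d\to\infty$ and $0\le\sigma=o(\sqrt n)$.*

**(3) Geometric Rank of Even Power Sums.** The columns of an arbitrary database may vary only inside a small subspace, on which the equations could degenerate. We show that for even $k$, positivity limits this degeneracy on every real subspace. We then transfer this algebraic fact to arbitrary distributions on the cube.

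### 1.2 Significance of the Bounds

**No assumption on the data.** The upper bounds require no independence between rows or between attributes, and the adversary needs no known columns. For even $k$ and $n=o(d^{k-1})$, distortion of order $\sqrt n$ is necessary to keep a constant fraction of the $nd$ bits hidden, whatever the population.

**Counting designs.** All binary orthogonal arrays of strength $k$ with given dimensions have the same tables. We therefore obtain bounds on their number that apply down to the smallest possible sizes.

**Scope.** The bounds are information-theoretic. They give no efficient attack, and they do not say which bits remain hidden.

### 1.3 Known Results

The attack of [14] was sharpened by Rudelson [21] and De [7]. Related constructions give lower bounds for differential privacy [4] and for sketches of marginals [19]. All of these choose the distribution of the database. Reconstruction by searching for consistent microdata is described in [10].

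Tensor decomposition gives uniqueness theorems without known columns. Anari *et al.* [1] efficiently recover randomly perturbed Boolean data, and Chiantini, Ottaviani and Vannieuwenhoven [5] treat generic complex data up to $n=\Theta(d^{k-1})$. Neither result concerns the worst case. Kuperberg, Lovett and Peled [17] count orthogonal arrays asymptotically when $n\ge d^{Ck}$. Ferber, Jain and Zhao [9] bound the number of Hadamard matrices, a boundary case ($k=2$, $n=d$) on which our results say nothing.

The best worst-case bound that we can extract from standard tools is $U_k(n,d,0)=O(n^{1+2/\kappa})$. Indeed, the tables determine the Gram matrix of the monomials of degree at most $\kappa/2$. Hence they determine the span of the rows' monomial vectors, which has dimension at most $n$. By the rank bound of Keevash and Sudakov [15], only $2^{O(n^{2/\kappa})}$ points of the cube have their vectors in this span.

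That argument already gives the upper bound in (1) for $k\le3$, but it is vacuous once $n\gg d^{\kappa/2}$. For $k\ge4$ we lower the exponent per row from $2/\kappa$ to the optimal $1/(\kappa-1)$.

### 1.4 Preliminaries

Throughout, $k\ge2$ is constant, $d\ge k$, and $c,C$ denote positive constants depending only on $k$. Logarithms and entropies are natural unless marked with a subscript 2.

A database is a matrix $X\in\{-1,1\}^{n\times d}$ with columns $s_1,\dots,s_d$. As in [14], $\mathcal C_k(X)$ is the vector of the $2^k\binom dk$ entries of its $k$-attribute tables. For vectors of length $n$, define
$$T(x_1,\dots,x_r)=\sum_{i=1}^n x_1(i)\cdots x_r(i).$$
By Fourier inversion, knowing $\mathcal C_k(X)$ is equivalent to knowing $T(s_{l_1},\dots,s_{l_r})$ for all $r\le k$ and all indices.

For matrices, $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$ are the operator, Frobenius and trace norms, and $\circ$ is the entry-wise product. We use three facts about positive semidefinite matrices $A,B$ [12]:

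- $A\circ B\succeq0$.
- $\|A\circ B\|\le\|A\|\max_iB_{ii}$ (Schur's bound).
- $\det(A\circ B)\ge\det A\cdot\prod_iB_{ii}$ (Oppenheim's inequality).

### 1.5 Organization of the Paper

Section 2 states the two theorems and derives their consequences. Section 3 proves the upper bound for exact tables, and Section 4 treats noisy tables. The matching constructions are in Appendix A.

## 2 Limits on Privacy under Arbitrary Priors

**Definition 2.1** (Residual Uncertainty)**.** *A database $X$ is $\sigma$-consistent with a vector $y$ if the root mean square of the entries of $\mathcal C_k(X)-y$ is at most $\sigma$. Set*
$$U_k(n,d,\sigma)=\max_y\ \log_2\big|\{X: X\text{ is $\sigma$-consistent with }y\}\big|.$$

An entry of a $(k-1)$-attribute table is the sum of two entries of any $k$-attribute table extending it. Averaging over the extensions gives
$$U_k(n,d,\sigma)\le U_{k-1}(n,d,2\sigma).\tag{1}$$

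**Theorem 2.2** (Exact Tables)**.** *Let $\kappa=2\lfloor k/2\rfloor$. For all $n\ge C$ and $d\ge k$,*
$$c\,n\min\Big\{d,\Big(\frac n{\log n}\Big)^{\frac1{\kappa-1}}\Big\}\ \le\ U_k(n,d,0)\ \le\ n\min\Big\{d,\ Cn^{\frac1{\kappa-1}}\log^{\kappa+7}n\Big\}.$$

**Theorem 2.3** (Noisy Tables)**.** *Let $\beta_k=0$ for even $k$ and $\beta_k=1/2$ for odd $k$. For every $\epsilon>0$ there is $\delta=\delta(k,\epsilon)>0$ such that, if $1/\delta\le n\le\delta d^{k-1}$ and $\sigma\le\delta\sqrt n$, then*
$$U_k(n,d,\sigma)\le(\beta_k+\epsilon)\,nd.$$

Table 1 follows from Theorem 2.3, inequality (1) and Proposition A.1.

**Corollary 2.4** (Arbitrary Priors)**.** *Let $X$ have any distribution.*

*a. $H(X\mid\mathcal C_k(X))=\widetilde O(n^{\kappa/(\kappa-1)})$.*

*b. Suppose $n\to\infty$ and $n=o(d^{\kappa-1})$. If a randomized algorithm $\mathcal A$ estimates $\mathcal C_k(X)$ with expected mean squared error $o(n)$ per entry, then $H(X\mid\mathcal A(X))=o(nd)$.*

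*Proof.* Part (a) is immediate from Theorem 2.2. For (b), Markov's inequality gives a $\sigma=o(\sqrt n)$ such that $X$ is $\sigma$-consistent with $\mathcal A(X)$ with probability $1-o(1)$. Conditioning on whether this happens,
$$H_2(X\mid\mathcal A(X))\le1+U_k(n,d,\sigma)+o(nd).$$
Now apply Theorem 2.3 with order $\kappa$, using (1) if $k$ is odd. □

The distortion in (b) is optimal, by the subsampling mechanism of [14, Appendix B]. Rescaled tables of a random $\eta$-fraction of the rows have mean squared error $O(n/\eta)$ and reveal at most $\eta nd$ bits.

**Corollary 2.5.** *The number of $n\times d$ binary orthogonal arrays of strength $k$ is at most $\exp(\widetilde O(n^{\kappa/(\kappa-1)}))$.*

For instance, 4-wise independent sample spaces on $d$ bits have minimum size $\Theta(d^2)$. There are at most $\exp(\widetilde O(d^{8/3}))$ of size $O(d^2)$, whereas the argument in Section 1.3 gives only the trivial $\exp(O(d^3))$.

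## 3 Counting Databases with the Same Tables: Proof of Theorem 2.2

In this section we prove the upper bound. By (1) we may assume that $k$ is even. We take $n$ large and set
$$\ell=\log n,\qquad D=\lceil2n^{1/(k-1)}\rceil,\qquad M=(k+2)\ell,\qquad \Lambda=4kDM\ell.$$

Let $X$ be uniform on a set of databases with the same tables. If the set is very large, then after some conditioning, a moderate number of random columns are nearly independent. We show that independent columns with this much entropy are too unlikely to have prescribed tables.

Sections 3.1 and 3.2 prove an algebraic version of this statement, for generic vectors in a common subspace. Actual columns are discrete, can have little entropy, and vary in different subspaces. Section 3.3 splits their distributions into pieces that avoid affine subspaces. Section 3.4 finds a common subspace and compares the pieces with generic vectors in it. Section 3.5 combines the resulting estimates over all scales.

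### 3.1 Geometric Rank Estimates

Let $A$ be an $r$-linear form over an algebraically closed field. Its *kernel* is the variety of tuples $(x_1,\dots,x_{r-1})$ with $A(x_1,\dots,x_{r-1},\cdot)=0$. Its *geometric rank* $\mathrm{GR}(A)$ is the codimension of the kernel [16]. For $r=1$ this is $0$ if $A=0$ and $\infty$ otherwise.

**Theorem 3.1** (Schmidt [22]; in this form, [6, Corollary 3])**.** *A $k$-linear form $A$ over $\mathbb C$ is a sum of at most $(2^{k-1}-1)\,\mathrm{GR}(A)$ terms, each a product of two multilinear forms in complementary nonempty sets of arguments.*

**Theorem 3.2** (Lewis [18])**.** *Every $m$-dimensional subspace $F\subseteq\mathbb R^n$, $m\ge1$, has an inner product, unit vectors $u_1,\dots,u_n$ and weights $w_i\ge0$ such that $x(i)=w_i^{1/k}\langle u_i,x\rangle$ for all $x\in F$, and $\sum_iw_iu_iu_i^\top=I$.*

Write $\rho(F)$ for the geometric rank of the $k$-linear form $T$ on the complexification $F_{\mathbb C}$.

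**Lemma 3.3.** *If $F\subseteq\mathbb R^n$ has dimension $m\ge1$, then $cm^2/(n\ell^{k-2})\le\rho(F)\le m$.*

*Proof.* The upper bound holds because the kernel contains $\{x_1=0\}$.

In the coordinates of Theorem 3.2, $T=\sum_iw_iu_i^{\otimes k}$ and $\sum_iw_i=m$. Since $k$ is even,
$$\|T\|_F^2=\sum_{i,j}w_iw_j\langle u_i,u_j\rangle^k\ge\sum_iw_i^2\ge m^2/n.$$
This is the only use of parity in this section.

Suppose that $T$ is a sum of $t$ products as in Theorem 3.1, where $2t(4\ell)^{k-2}\le4^{-k}m^2/n$. In each product, mark the factor that does not involve the $k$th argument. We choose $x_1,\dots,x_{k-1}\in F$ in order, so that with $T_r=T(x_1,\dots,x_r,\cdot,\dots,\cdot)$:

1. every marked factor whose last argument is $x_r$ vanishes;
2. $\langle u_i,x_r\rangle^2\le4\ell$ for all $i$;
3. $\|T_r\|_F^2\ge4^{-r}m^2/n$.

Assume $x_1,\dots,x_{r-1}$ are chosen, and put $v_i=\prod_{j<r}\langle u_i,x_j\rangle$. Then
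$$T_{r-1}(x,\cdot)=\sum_i\big(\sqrt{w_i}\langle u_i,x\rangle\big)\,v_i\,\big(\sqrt{w_i}\,u_i^{\otimes(k-r)}\big).$$
The map $x\mapsto(\sqrt{w_i}\langle u_i,x\rangle)_i$ is an isometry. The Gram matrix of the tensors $\sqrt{w_i}u_i^{\otimes(k-r)}$ is the entry-wise product of a projection and a positive semidefinite matrix with unit diagonal, so its norm is at most 1. Hence $x\mapsto T_{r-1}(x,\cdot)$ has squared operator norm at most $\max_iv_i^2\le(4\ell)^{k-2}$.

Condition 1 defines a real subspace of codimension at most $2t$. Let $x$ be a standard Gaussian vector in it, and let $Y=\|T_{r-1}(x,\cdot)\|_F^2$. Then
$$\mathbb EY\ge\|T_{r-1}\|_F^2-2t(4\ell)^{k-2}\ge\tfrac12\|T_{r-1}\|_F^2.$$
Since $\mathbb EY^2\le3(\mathbb EY)^2$, the Paley–Zygmund inequality gives $Y\ge\mathbb EY/2$ with probability at least $1/12$. Condition 2 fails with probability at most $2/n$. So a suitable $x_r$ exists.

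At the end, condition 1 gives $T_{k-1}=0$, contradicting condition 3. Thus every decomposition has $t\ge cm^2/(n\ell^{k-2})$ terms, and Theorem 3.1 finishes the proof. □

### 3.2 The Codimension of the Solution Variety

Let $Z(F)\subseteq F_{\mathbb C}^{kD}$ be the variety of arrays $(x_{r,a})_{r\in[k],a\in[D]}$ satisfying
$$T(x_{1,a_1},\dots,x_{k,a_k})=0\qquad\text{for all }a_1,\dots,a_k\in[D].\tag{2}$$

**Lemma 3.4.** *If $F\ne\{0\}$, then $Z(F)$ has codimension at least $\rho(F)D/(4k)$.*

We count dimensions by transcendence degree. Fix a basis of $F$ and an algebraically closed field $\Omega$ of infinite transcendence degree over $\mathbb C$. For a finitely generated extension $K\subset\Omega$ of $\mathbb C$ and $z\in\Omega^N$, define the *defect*
$$\mathrm{def}(z/K)=N-\mathrm{trdeg}\,(K(z)/K).$$
It satisfies the chain rule $\mathrm{def}((z,z')/K)=\mathrm{def}(z/K)+\mathrm{def}(z'/K(z))$. Adjoining $t$ elements to $K$ raises it by at most $t$. The codimension of a variety defined over $K$ is the least defect over $K$ of its $\Omega$-points.

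**Claim 3.5.** *Let $A$ be an $r$-linear form, $r\ge2$, and $A'$ an $(r-1)$-linear form, both defined over $K$. For every vector $x$ over $\Omega$,*
$$\mathrm{GR}\big(A(x,\cdot)+A'\big)\ge\mathrm{GR}(A)-\mathrm{def}(x/K).$$

*Proof.* Let $g$ be the left side, which we may assume is finite. Choose $z$ in the kernel of $A(x,\cdot)+A'$ with $\mathrm{def}(z/K(x))=g$. The vector $x$ solves the linear system $A(x,z,\cdot)=-A'(z,\cdot)$ over $K(z)$, so $\mathrm{def}(x/K(z))$ is at least the rank of this system. A generic solution $x'$ of the homogeneous system has defect over $K(z)$ equal to this rank. Since $(x',z)$ lies in the kernel of $A$,
$$\mathrm{GR}(A)\le\mathrm{def}((x',z)/K)\le\mathrm{def}((x,z)/K)=\mathrm{def}(x/K)+g.\qquad\square$$

*Proof of Lemma 3.4.* Let $\rho=\rho(F)>0$, and suppose that some $\Omega$-point of $Z(F)$ has defect less than $\rho D/(4k)$ over $\mathbb C$. Order its vectors by $r$ and then by $a$. Call a vector *good* if its defect over the field generated by its predecessors is less than $\rho/(2k)$. By the chain rule, each of the $k$ groups contains more than $D/2$ good vectors.

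Let $t=\lceil\rho/(2k)\rceil$. Since $t\le n\le(D/2)^{k-1}$, we can choose $t$ distinct tuples $a\in[D]^{k-1}$ indexing good vectors. The corresponding linear forms $T(x_{1,a_1},\dots,x_{k-1,a_{k-1}},\cdot)$ vanish on the last group. If they were linearly independent, every vector of that group would have defect at least $t$, and none would be good.

So these forms satisfy a nontrivial linear relation with coefficients $\theta_a$. Normalize one coefficient to 1. Adjoining the other $t-1$ coefficients leaves every good vector with defect less than $\rho/k$ over its predecessors.

Choose $a^*$ in the support of $\theta$ by maximizing $a_{k-1}$, then $a_{k-2}$, and so on. For $0\le r\le k-1$, set
$$A_r=\sum_{a:\ a_j=a_j^*\text{ for all }j>r}\theta_a\,T(x_{1,a_1},\dots,x_{r,a_r},\cdot,\dots,\cdot).$$
Then $A_0=\theta_{a^*}T$ and $A_{k-1}=0$. Moreover $A_r=A_{r-1}(x_{r,a_r^*},\cdot)+A_r'$, where $A_{r-1}$ and $A'_r$ involve only $\theta$ and predecessors of $x_{r,a^*_r}$. Applying Claim 3.5 at each step gives
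$$0=\mathrm{GR}(A_{k-1})\ge\rho-(k-1)\rho/k>0,$$
a contradiction. □

### 3.3 Splitting a Distribution into Pieces

**Definition 3.6** (Piece)**.** *A piece is a nonempty set $B\subseteq\{-1,1\}^n$ with a parameter $\lambda\in[0,1]$ such that, for every linear map $L$ on $\mathbb R^n$ and every $y$,*
$$|\{x\in B:Lx=y\}|\le e^{-\lambda\,\mathrm{rank}(L|_E)}|B|,\qquad\text{where } E=\mathrm{span}(B-B).$$
*Its weight is $\lambda\dim E$.*

The next lemma is a linear-algebraic relative of the density-restoring partitions of [11].

**Lemma 3.7.** *Every distribution $\mu$ on $\{-1,1\}^n$ is a finite mixture of uniform distributions on pieces, with average weight at least*
$$\frac{H(\mu)-\log(n+1)}{4\log(n+1)}.$$

*Proof.* We first show that each nonempty $S\subseteq\{-1,1\}^n$ contains a piece of weight at least $\theta/2$, where $\theta=\log|S|/(2\log(n+1))$. This is trivial for $|S|=1$.

Otherwise choose a nonempty $B\subseteq S$ maximizing $|B|(1+\dim B)^{-\theta}$, where $\dim$ is affine dimension. The maximum is at least $|S|^{1/2}>1$, so $\dim B\ge1$. By maximality, a subset $B'\subseteq B$ of dimension at most $\dim B-r$ satisfies
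$$\frac{|B'|}{|B|}\le\Big(1-\frac r{1+\dim B}\Big)^\theta\le e^{-\lambda r},\qquad\lambda=\frac\theta{1+\dim B}.$$
Taking $B'$ to be a point and using $|B|\le2^{\dim B}$ shows that $\lambda\le1$. Thus $B$ is a piece of weight at least $\theta/2$.

Now start with $\mu$. Repeatedly find such a piece in the support $S$ of the remaining measure, and subtract the largest possible multiple of its uniform distribution. The support shrinks at each step, so the process ends.

Let $p_1\ge p_2\ge\cdots$ be the probabilities of $\mu$. When mass $z$ remains, $\mu(S)\ge z$, so $|S|$ is at least the least $i$ with $p_1+\dots+p_i\ge z$. Hence the average of $\log|S|$ over the mixture is at least $\sum_ip_i\log i$. By Gibbs' inequality,
$$\sum_ip_i\log i\ \ge\ H(\mu)-\log\sum_{i\le2^n}\frac1i\ \ge\ H(\mu)-\log(n+1).\qquad\square$$

### 3.4 Point Probabilities for Independent Columns

Given pieces $B_1,\dots,B_q$ with parameters $\lambda_l$ and spaces $E_l$, define the *cost* of a subspace $F\subseteq\mathbb R^n$ by
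$$\mathrm{cost}(F)=\Lambda\dim F+\sum_{l=1}^q\lambda_l\big(\dim E_l-\dim(E_l\cap F)\big).$$
A minimizer plays the role of the dense part in a Harder–Narasimhan filtration.

**Proposition 3.8.** *Let $s_1,\dots,s_q$ be independent, with $s_l$ uniform on $B_l$. Let $F$ have minimum cost, and let $m=\dim F$. For any prescribed values, the probability that all $T(s_{l_1},\dots,s_{l_k})$ take these values is at most*
$$\exp\big(-cDm^2/(n\ell^{k-2})\big).$$

*Proof.* We may assume $m\ge1$. For $\xi\subseteq[q]$, write $E_\xi=\sum_{l\in\xi}E_l$.

**Step 1: a sparse sample spans $F$.** This step follows Karger's sampling argument for matroids [13]. By minimality, every subspace $N\subseteq F$ satisfies
$$\sum_l\lambda_l\big(\dim(E_l\cap F)-\dim(E_l\cap N)\big)\ge\Lambda(m-\dim N).\tag{3}$$
Let each $l$ arrive at an independent exponential time of rate $\lambda_l$. Let $N_t$ be the sum of the spaces $E_l\cap F$ that have arrived by time $t$. The left side of (3), with $N=N_t$, is the expected growth rate of $\dim N_t$. Hence $\mathbb E[m-\dim N_t]\le ne^{-\Lambda t}$.

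Take $t=1/(kDM)$, so that $\Lambda t=4\ell$. Index $l$ has arrived with probability at most $\lambda_lt$. Therefore, if $\xi$ contains each $l$ independently with probability $\lambda_l/(kDM)$, then $F\subseteq E_\xi$ with probability at least $1-n^{-3}$.

Assign each $l$ independently and uniformly to one of $k$ groups $J_1,\dots,J_k$. For $r\in[k]$ and $a\in[D]$, form $\xi_{r,a}\subseteq J_r$ by including each $l\in J_r$ independently with probability $\lambda_l/(DM)$. By a union bound and averaging, we can fix the groups so that
$$\Pr_\xi\big[F\subseteq E_{\xi_{r,a}}\text{ for all }r,a\big]\ge1/2.\tag{4}$$

**Step 2: auxiliary vectors.** Each $E_\xi$ has a basis $(v_j)$ consisting of vectors in $\{-1,0,1\}^n$. A *box vector* for $\xi$ is $b=b'-b''$, where $b',b''$ are independent copies of $\sum_jz_jv_j$, and the $z_j$ are independent and uniform in $[3k]$. All these vectors have integer entries bounded by $3kn$.

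Let $L$ be an integer matrix with entries bounded by $(3kn)^{k-1}$. The vector $Lb'$ is determined by $\mathrm{rank}(L|_{E_\xi})$ of its coordinates. Each coordinate takes at most $2n(3kn)^k+1\le e^M$ values. A collision probability is at least the reciprocal of the support size, so
$$\log\Pr[Lb=0]\ge-M\,\mathrm{rank}(L|_{E_\xi})\ge-M\sum_{l\in\xi}\mathrm{rank}(L|_{E_l}).\tag{5}$$

**Step 3: replacing one group at a time.** Given the samples, let $b_{r,a}$ be independent box vectors for $\xi_{r,a}$. Let $P_0$ be the probability that $T(s_{l_1},\dots,s_{l_k})$ takes its prescribed value for all $(l_1,\dots,l_k)\in J_1\times\dots\times J_k$. For $r\ge1$, let $P_r$ be the probability, conditional on the samples, that
$$T(b_{1,a_1},\dots,b_{r,a_r},s_{l_{r+1}},\dots,s_{l_k})=0\qquad\text{for all }a_j\in[D],\ l_j\in J_j.$$
Thus $P_r$ depends only on the samples in the first $r$ groups.

Fix the samples in the groups before $r$, and condition on the vectors in all positions other than $r$. Their entry-wise products form the rows of a matrix $L$ to which (5) applies. The event defining $P_{r-1}$ prescribes $Ls_l$ for each $l\in J_r$. The event defining $P_r$ says that $Lb_{r,a}=0$ for each $a$; call its conditional probability $p(L,\xi_r)$, where $\xi_r=(\xi_{r,a})_a$.

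By Definition 3.6, then (5), then Hölder's inequality,
$$P_{r-1}\le\mathbb E_L\exp\Big(-\sum_{l\in J_r}\lambda_l\,\mathrm{rank}(L|_{E_l})\Big)\le\mathbb E_L\exp\big(\mathbb E_{\xi_r}\log p(L,\xi_r)\big)\le\exp\big(\mathbb E_{\xi_r}\log P_r\big).$$
Iterating gives
$$\log P_0\le\mathbb E_\xi\log P_k.\tag{6}$$

**Step 4: counting points on a variety.** Suppose that the event in (4) holds. Let $Z'$ be the variety defined by (2) in $\prod_{r,a}(E_{\xi_{r,a}})_{\mathbb C}$, and let $\gamma$ be its codimension. Every component of $Z'$ is a cone, and $Z(F)$ is the intersection of $Z'$ with the linear subspace $F_{\mathbb C}^{kD}$. So the codimension of $Z(F)$ in that subspace is at most $\gamma$, and Lemma 3.4 gives $\gamma\ge\rho(F)D/(4k)$.

Take $\gamma$ generic linear combinations of the equations of $Z'$. They define a variety containing $Z'$, of codimension $\gamma$ and, by Bézout's theorem, of total degree at most $k^\gamma$. A variety of dimension $j$ and total degree $\Delta$ contains at most $\Delta Q^j$ points of a product of $Q$-element sets [3, Lemmas 13 and 14]. Conditioning on the vectors $b''$ and taking $Q=3k$, we get $P_k\le3^{-\gamma}$.

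Since always $P_k\le1$, (4) and (6) give $\log P_0\le-\rho(F)D/(8k)$. Lemma 3.3 completes the proof. □

### 3.5 Completing the Proof of Theorem 2.2

Let $\mathcal F$ be a set of databases with the same tables, let $X$ be uniform on $\mathcal F$, and let $H=\log|\mathcal F|$. We may assume $H\ge n\ell^2$.

The matrix $X^\top X$ is constant on $\mathcal F$, and hence so is $\ker X$. A fixed set of at most $n$ columns therefore determines the others. We discard the others and assume $d\le n$.

**Step 1: nearly independent columns.** We use conditioning to reduce correlation, as in [20], but we need it to work at all scales at once.

Put the columns in a uniformly random order; all entropies below are conditional on this order. Let $h_j$ be the entropy of the $(j+1)$st column given the first $j$. Then $n\ge h_0\ge h_1\ge\cdots$ and $\sum_jh_j=H$. Put $t_j=\sum_{i<j}h_i$. Whenever $t_j\le H/2$, we have $j<d$ and $h_j\ge H/(2n)\ge\ell^2/2$.

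Among these indices, choose $j$ minimizing $\log h_j+4\ell t_j/H$, and put $h=h_j$. Comparing with index 0 shows that $t_j\le H/4$. For $i\le H/(4h)$ we then have $t_{j+i}\le H/2$, so minimality gives
$$h_{j+i}\ge h\exp(-4\ell ih/H)\ge h-4\ell ih^2/H.$$

Condition on the order and on the first $j$ columns. For $q\le H/(4h)$, consider the relative entropy between the joint law of the next $q$ columns and the product of their marginals. Its expectation is
$$qh-\sum_{i<q}h_{j+i}\le2\ell q^2h^2/H.\tag{7}$$

**Step 2: the optimal subspaces are small.** Apply Lemma 3.7 to the conditional law of each remaining column. Given the column's value, sample its piece from the posterior distribution in this mixture, independently for different columns. The resulting sequence of pieces is exchangeable, and each has expected weight at least $h/(5\ell)$.

Let $F_q$ have minimum cost for the first $q$ pieces, and define
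$$g(q)=\mathbb E\,\mathrm{cost}(F_q),\qquad m(q)=\mathbb E\dim F_q.$$

Appending the pieces to both laws in (7) does not change the relative entropy. By the chain rule, (7) therefore bounds the expected relative entropy between the law of the $q$ columns given their pieces and the product of the uniform laws on those pieces.

Under the first of these laws, all values $T(s_{l_1},\dots,s_{l_k})$ equal those specified by the tables. Under the second, Proposition 3.8 bounds the probability of this event. A law supported on an event of reference probability $p$ has relative entropy at least $\log(1/p)$. With Jensen's inequality, this gives $cD\,m(q)^2/(n\ell^{k-2})\le2\ell q^2h^2/H$, that is,
$$\frac{m(q)}q\le Ch\sqrt{\frac{n\ell^{k-1}}{DH}}\qquad\text{for all }q\le\frac H{4h}.\tag{8}$$

**Step 3: summing over scales.** Since $\Lambda\ge1$, the minimum cost for a single piece is its weight. So $g(1)\ge h/(5\ell)$. Taking $F=\mathbb R^n$ shows that $g(q)\le\Lambda n$ for all $q$.

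Using $F_{2q}$ separately for each half of the first $2q$ pieces gives $2g(q)\le g(2q)+\Lambda m(2q)$. Equivalently,
$$\frac{g(q)}q-\frac{g(2q)}{2q}\le\Lambda\,\frac{m(2q)}{2q}.$$
Let $q^*$ be the largest power of two not exceeding $H/(4h)$. Then $q^*\ge H/(8h)$ and $1\le q^*\le n$. Summing over $q=1,2,4,\dots,q^*/2$ and using (8),
$$\frac h{5\ell}\le\frac{8\Lambda nh}H+C\ell\Lambda h\sqrt{\frac{n\ell^{k-1}}{DH}}.$$
One of the two terms on the right is at least $h/(10\ell)$. Since $\Lambda=O(D\ell^2)$, in either case $H\le CnD\ell^{k+7}$.

Together with the trivial bound $U_k\le nd$, this proves the upper bound. The lower bound is proved in Appendix A. □

## 4 Bounds for Noisy Tables: Proof of Theorem 2.3

Exact ranks do not survive distortion, so here we work with conditional covariances. As in [14], we treat products of revealed columns as linear measurements of another column. We show that these products must overlap the directions in which columns still vary. In this section $k$ may be even or odd.

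Let $X$ be uniform on the set $\mathcal F$ of databases that are $\sigma$-consistent with a given release. For a tuple $l\in[d]^k$, the value $T(s_{l_1},\dots,s_{l_k})$ is a signed sum of the $2^k$ entries of any table containing these attributes. Let $y_l$ be the same signed sum of released entries, averaged over all such tables. By Cauchy–Schwarz, every $X\in\mathcal F$ satisfies
$$d^{-k}\sum_{l\in[d]^k}\big(T(s_{l_1},\dots,s_{l_k})-y_l\big)^2\le4^k\sigma^2\le4^k\delta^2n.\tag{9}$$

Reveal columns with independent uniform indices, allowing repetitions. Let $\mathcal G_t$ consist of the first $t$ indices and the corresponding columns. Define
$$\Sigma_t=\frac1d\sum_{l=1}^d\mathrm{Cov}(s_l\mid\mathcal G_t),\qquad f(A)=I-(I+A)^{-1},\qquad\Gamma_t=f(\Sigma_t).$$
For $A\succeq0$ we have $0\preceq f(A)\preceq I$ and $f(A)\preceq A$.

### 4.1 Row Products of Dependent Columns

**Lemma 4.1.** *Let $0<\alpha<1$ and $n\ge1/\alpha$. There is a time $t_0\le C\alpha^{-4}n^{1/(k-1)}$ such that $\Gamma=\Gamma_{t_0}$ satisfies*
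$$\mathbb E\sum_{i,j}\Gamma_{ij}^k\le C(\alpha+\delta^2)\,n.$$

*Proof.* In this proof put $D=\lfloor(\alpha n)^{1/(k-1)}\rfloor$, so that $2^{-k}\alpha n\le D^{k-1}\le\alpha n$.

**Step 1: a stable window.** For $t\le t'$ we have $\mathbb E[\Sigma_{t'}\mid\mathcal G_t]\preceq\Sigma_t$. Inversion is operator convex and order reversing, so $\mathbb E[I-\Gamma_{t'}\mid\mathcal G_t]\succeq I-\Gamma_t\succeq0$. Consequently
$$\mathbb E\|\Gamma_{t'}-\Gamma_t\|_F^2\le\mathbb E\|I-\Gamma_{t'}\|_F^2-\mathbb E\|I-\Gamma_t\|_F^2.$$
Both terms on the right lie in $[0,n]$. Among $\lceil\alpha^{-4}\rceil$ consecutive windows of length $(k-1)D$, there is therefore one, $[t_0,t_1]$, across which the increase is at most $\alpha^4n$. With $\Gamma=\Gamma_{t_0}$, Cauchy–Schwarz gives
$$\mathbb E\|\Gamma_t-\Gamma\|_1\le\alpha^2n\qquad(t_0\le t\le t_1).\tag{10}$$

**Step 2: growth of the products.** Split the columns revealed in this window into $k-1$ consecutive groups of size $D$. Define
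$$Q_0=\frac{\mathbf 1\mathbf 1^\top}n,\qquad Q_r=f\Big(\sum_{a\text{ in group }r}\mathrm{diag}(a)\,Q_{r-1}\,\mathrm{diag}(a)\Big).$$
By induction,
$$0\preceq Q_r\preceq I,\qquad Q_r\preceq\frac1n\sum_vvv^\top,\tag{11}$$
where $v$ ranges over the $D^r$ entry-wise products of one column from each of the first $r$ groups. In particular, the diagonal entries of $Q_r$ are at most $D^r/n$. Put
$$\phi_r=D^{-r}\,\mathbb E\,\mathrm{tr}\big(\Gamma^{\circ(k-r)}Q_r\big).$$
The quantity we must bound is $n\phi_0$.

Fix $1\le r\le k-1$, and write $Q=Q_{r-1}$ and $W=\Gamma^{\circ(k-r)}\preceq I$. Suppose that at time $t$ the partial sum in the definition of $Q_r$ is $S$, and put $R=(I+S)^{-1}$. The next column $a$ adds $Y=\mathrm{diag}(a)Q\,\mathrm{diag}(a)\preceq I$, and
$$f(S+Y)-f(S)=R^{1/2}f(R^{1/2}YR^{1/2})R^{1/2}\succeq\tfrac12RYR.$$
So $\mathrm{tr}(Wf(S))$ increases by at least $\frac12a^\top Ga$, where $G=(RWR)\circ Q\succeq0$. Since $\mathbb E[aa^\top\mid\mathcal G_t]\succeq\Gamma_t$, the conditional expectation of the increase is at least $\frac12\mathrm{tr}(\Gamma_tG)$.

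Schur's bound gives $\|G\|\le D^{r-1}/n$ and $\|\Gamma\circ Q\|\le D^{r-1}/n$. Also $\|RWR-W\|_1\le2\,\mathrm{tr}\,S\le2\alpha n$. Using $\mathrm{tr}(\Gamma G)=\mathrm{tr}(RWR\,(\Gamma\circ Q))$, we obtain
$$\mathrm{tr}(\Gamma_tG)\ge\mathrm{tr}\big((W\circ\Gamma)Q\big)-\frac{D^{r-1}}n\big(\|\Gamma_t-\Gamma\|_1+2\alpha n\big).$$
Summing over the $D$ columns of the group and applying (10),
$$\phi_r\ge\tfrac12(\phi_{r-1}-3\alpha).\tag{12}$$

**Step 3: using the release.** Let $v$ be one of the products in (11) for $r=k-1$. Then $v^\top\Sigma_{t_1}v$ is the average over $l$ of $\mathrm{Var}(\langle v,s_l\rangle\mid\mathcal G_{t_1})$. The indices are uniform and independent of $X$, so (9) bounds its expectation by $4^k\delta^2n$. By (10) and (11),
$$\phi_{k-1}\le4^k\delta^2+\alpha^2n/D^{k-1}\le4^k\delta^2+2^k\alpha.$$
Together with (12), this gives $\phi_0\le C(\alpha+\delta^2)$. □

### 4.2 From Power Sums to Entropy

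Let $N_\tau(\Gamma)$ be the number of eigenvalues of $\Gamma$ that are at least $\tau$. The next lemma is the source of the constant $\beta_k$.

**Lemma 4.2.** *For every $\tau\in(0,1)$ there is $\gamma=\gamma(k,\tau)>0$ such that, if $0\preceq\Gamma\preceq I$ and $\sum_{i,j}\Gamma_{ij}^k\le\gamma^2n$, then $N_\tau(\Gamma)\le(\beta_k+2\tau)n$.*

*Proof.* For even $k$, the diagonal terms give $(\mathrm{tr}\,\Gamma/n)^k\le\gamma^2$, and the claim follows.

Let $k$ be odd, and put $A=\Gamma^{\circ(k-1)}\preceq I$ and $N_\tau(\Gamma)=pn$. We have $\mathrm{tr}(\Gamma A)\le\gamma^2n$. For $\gamma\le1$, the AM–GM inequality applied to the eigenvalues of $(\gamma I+\Gamma)(\gamma I+A)$ gives
$$\det(I+\Gamma/\gamma)\,\det(I+A/\gamma)\le(4/\gamma)^n.\tag{13}$$
The first determinant is at least $(\tau/\gamma)^{pn}$.

For the second, write $\Gamma^{\circ(k-2)}=VKV$, where $V=\mathrm{diag}(\Gamma_{ii}^{(k-2)/2})$ and $K\succeq0$ has unit diagonal. Then $I+A/\gamma=(I+V\Gamma V/\gamma)\circ K$. By Oppenheim's inequality, $\det(I+A/\gamma)\ge\det(I+V\Gamma V/\gamma)$.

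We have $\Gamma\succeq\tau P$ for a projection $P$ of rank $pn$. The principal submatrix of $P$ on $\{i:\Gamma_{ii}\ge\tau^2\}$ has trace at least $(p-\tau)n$, rank at most $pn$ and norm at most 1. So at least $(p-2\tau)n$ of its eigenvalues are at least $1/2$. Hence $V\Gamma V$ has at least $(p-2\tau)n$ eigenvalues that are at least $\tau'=\tau^{2k-3}/2$.

For $\gamma\le\tau'$, inequality (13) now gives $(2p-2\tau)\log(\tau'/\gamma)\le\log(4/\gamma)$. For small enough $\gamma$, this forces $p\le1/2+2\tau$. □

**Lemma 4.3.** *Let $\mu_1,\dots,\mu_d$ be distributions on $\{-1,1\}^n$, and let $\Sigma$ be the average of their covariance matrices. Then*
$$\frac1d\sum_lH_2(\mu_l)\le N_\tau(f(\Sigma))+\eta(\tau)n,$$
*where $\eta(\tau)$ depends only on $\tau$ and tends to $0$ as $\tau\to0$.*

*Proof.* Let $s\in\{-1,1\}^n$ have covariance $\Sigma'$. Let $v_i$ be the least mean squared error of an affine prediction of $s(i)$ from the earlier coordinates. Taking successive Schur complements gives $\det(I+\Sigma'/\tau)\ge\prod_i(1+v_i/\tau)$.

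The sign of the prediction is wrong with probability at most $v_i$. Therefore
$$H_2\big(s(i)\mid s(1),\dots,s(i-1)\big)\le\frac{\log(1+v_i/\tau)}{\log(1/\tau)}+o(1)\qquad(\tau\to0),$$
uniformly in $v_i$. Indeed, if $v_i\ge1/\log(1/\tau)$ the fraction is at least $1-o(1)$, and otherwise the left side is $o(1)$ by Fano's inequality.

Sum over $i$, average over $l$, and use the concavity of $\log\det$. The average entropy is at most $\log\det(I+\Sigma/\tau)/\log(1/\tau)+o(1)n$. Finally, $\mathrm{tr}\,\Sigma\le n$, and each eigenvalue $x$ of $\Sigma$ satisfies
$$\log(1+x/\tau)\le x+\log(1+f(x)/\tau)\le x+\log2+\mathbf 1[f(x)\ge\tau]\log(1/\tau).\qquad\square$$

*Proof of Theorem 2.3.* Take $t_0$ and $\Gamma$ from Lemma 4.1. The sum $\sum_{i,j}\Gamma_{ij}^k$ is nonnegative, because $\Gamma^{\circ k}\succeq0$. By Markov's inequality it exceeds $\gamma^2n$ with probability at most $C(\alpha+\delta^2)/\gamma^2$.

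We have $\log_2|\mathcal F|\le t_0n+\sum_lH_2(s_l\mid\mathcal G_{t_0})$ and $n^{1/(k-1)}\le\delta^{1/(k-1)}d$. Lemmas 4.2 and 4.3 therefore give
$$\frac{\log_2|\mathcal F|}{nd}\le\beta_k+2\tau+\eta(\tau)+\frac{C(\alpha+\delta^2)}{\gamma^2}+C\alpha^{-4}\delta^{1/(k-1)}.$$
Choose $\tau$, then $\gamma$, then $\alpha$, and finally $\delta\le\alpha$, so that the right side is at most $\beta_k+\epsilon$. □

## A Lower Bounds on the Residual Uncertainty

The constructions use the description of the tables by their Fourier coefficients, the values of $T$, as in [2, 14].

**Proposition A.1.** *For all $\sigma\ge0$ and $1\le d'\le d$,*
$$U_k(n,d,\sigma)\ge nd-d^k\log_2(2n+1),\qquad U_k(n,d,\sigma)\ge\lfloor n/2\rfloor d'-(d')^{\kappa}\log_2(2n+1).$$

*Proof.* The tables are determined by at most $d^k$ values of $T$, each an integer in $[-n,n]$. The first bound follows by the pigeonhole principle.

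For the second, set all columns after the first $d'$ to 1. On the first $d'$ columns, arrange the rows in pairs $x,-x$, with one extra fixed row if $n$ is odd. There are $2^{\lfloor n/2\rfloor d'}$ such databases. The value of $T$ on an odd number of the first $d'$ columns is the same for all of them. So their tables are determined by at most $(d')^\kappa$ integers in $[-n,n]$, and the pigeonhole principle applies again. □

Taking $d'=d$ gives the lower bound of $1/2$ in Table 1. Taking
$$d'=\min\Big\{d,\ \Big\lfloor\Big(\frac n{8\log_2(2n+1)}\Big)^{1/(\kappa-1)}\Big\rfloor\Big\}$$
gives $U_k(n,d,0)\ge nd'/4$ for large $n$, which is the lower bound in Theorem 2.2.
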